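\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}

\title{Longitudinal Mediation Analysis under Weak Overlap:\\ An Integral Test for Consistency and the Critical Number of Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural direct and indirect effects defined with random interventions make sense for any number $K$ of visits, but their efficiency theory keeps $K$ fixed and assumes bounded weights. We determine what can be estimated when $K$ grows and overlap is described by the likelihood ratio between the two treatment arms. We assume that this ratio or its inverse exceeds $\tau(u)$ with probability at most $e^{-u}$, where $\tau$ increases to infinity. The outcome is bounded, and the probability of following each regime is bounded below. The risk is the largest minimax absolute error over correctly specified models with at most $e^d$ likelihoods, where $N=n/d\to\infty$.

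Consistent estimation uniformly in $K$ is possible if and only if $\int^\infty du/\tau(u)=\infty$. The risk is then $\exp\{-(2+o(1))\int_0^{\log N}du/\tau(u)\}$. Thus a bounded exponential moment of the likelihood ratio suffices, while bounds on all of its polynomial moments need not, even in a randomized trial with perfect adherence. For a range of regular tails that fail the test, we find the critical number of visits. It is asymptotic to $\sqrt{\log N}/(\sqrt2\mu)$ for the tail bound of a Gaussian shift of size $\mu$. For a polynomial tail of index $\alpha$ and fixed $d$, the risk is of order $n^{-\theta_K}$ with $\theta_K=\{\alpha/(1+\alpha)\}^{2K}$, whenever $\theta_K<1/2$. The required sample size is then doubly exponential in $K$. The upper bounds are attained by substituting one fitted likelihood into the g-computation formula. The lower bounds apply to every estimator, including targeted maximum likelihood estimators.
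\end{abstract}

\section{Introduction}

Clinical trials and health records increasingly measure a mediator at many visits, along with covariates that both predict it and respond to it. The random interventions of \citet{zheng} decompose a total effect into natural direct and indirect effects in this setting. \citet{wang} estimate these effects by targeting a single fitted likelihood, and study efficiency for a fixed number of visits under strong positivity. Related semiparametric theory is developed by \citet{tchetgen}, \citet{diaz} and \citet{ou}. The weights in these methods contain products of density ratios, with new factors at every visit, and randomization of treatment does not control them. \citet{ou} name stable estimation in longer studies as an open direction. \citet{wu} note that overlap can deteriorate quickly as the dimension of the mediator grows.

One aspect of overlap belongs directly to the observed trial: how well the complete record of a subject reveals that subject's arm. By Bayes' rule, the mediation weights are built from the posterior odds of the arms at successive times. One might therefore hope that the weights are harmless whenever the arms are hard to tell apart. The question is how hard they must be to tell apart, and how many visits can be analyzed otherwise.

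In this manuscript, we answer this question in the minimax sense. Let $\Lambda$ be the larger of the likelihood ratio between the arms and its inverse. Suppose that $\Lambda>\tau(u)$ has probability at most $e^{-u}$, for a nondecreasing unbounded function $\tau$. We take a bounded outcome, cumulative treatment probabilities bounded below, and the worst correctly specified model with at most $e^d$ likelihoods. Put $N=n/d$. There are three main results.

First, the effects can be estimated consistently, uniformly in the number of visits, exactly when $\int^\infty du/\tau(u)$ diverges. A partial integral then gives the logarithm of the risk, including its leading constant (Theorem~\ref{thm:test}). Second, under a polynomial tail the exponent of the minimax rate is multiplied by a fixed factor at every visit. For tail index one and fixed $d$ the rate is $n^{-1/4^K}$, which is $n^{-1/1024}$ at five visits (Theorem~\ref{thm:poly}). Third, for regular tails between these two cases, including Gaussian ones, we locate to first order the number of visits at which consistency ends (Theorem~\ref{thm:critical}). All lower bounds are realized in balanced randomized trials with perfect adherence, where the total effect is estimated by a difference of two sample means.

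The literature on weak overlap \citep{khan,ma,dorn} starts from the tail of the weight itself. Here that tail is the unknown. Likelihood ratios between arms are used to describe overlap by \citet{damour}. The familiar curse of horizon \citep{liu} comes from a product of treatment probabilities, which is bounded below in our setting. If $\Lambda$ is bounded, the theory of exponential BMO martingales \citep{kazamaki} suggests polynomial tails for the weights. That case is not our subject, since it excludes even a Gaussian shift in one variable. The closest earlier results that we know are the examples of \citet{schachermayer} and \citet{delbaen}, in which a product of orthogonal positive martingales is uniformly integrable although one factor is not. Our integral test quantifies this phenomenon for martingales that move in alternation. The upper bounds use the method of separately concave functions of \citet{burkholder}, with integration over levels as in \citet{osekowski}.

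Section~\ref{sec:data} describes the data and the overlap condition. Section~\ref{sec:target} defines the target parameters and bounds the mass that the random intervention can place on rarely observed records. Section~\ref{sec:plugin} converts this into an error bound for any fitted likelihood. Section~\ref{sec:minimax} states the minimax results, and Section~\ref{sec:ladder} describes the least favorable trials. Proofs are given in the appendices.

\section{Data and Model}\label{sec:data}

We observe $n$ independent copies of
\[
O=(L_0,A_1,R_1,Z_1,L_1,\dots,A_K,R_K,Z_K,L_K)\sim P,
\]
the data structure of \citet{wang}. The treatment nodes $A_k$ take finitely many values and may include censoring indicators. The mediators $Z_k$ and the covariates $R_k,L_k$ take values in standard Borel spaces. A \emph{likelihood} is a list of conditional densities $p_X(\cdot\mid\Pa(X))$, one for each node $X$, with respect to $\sigma$-finite measures. We write $\Pa(X\mid\bar a)$ for the nodes preceding $X$ with the treatments set to $\bar a$, and $Pf$ for an expectation.

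Fix two regimes $\bar a,\bar a'$ with $a_1\ne a_1'$. The \emph{record} is $O$ without its treatment nodes. Let $F$ be the law of the record when every node $X$ is drawn from $p_X(\cdot\mid\Pa(X\mid\bar a))$. Define $F'$ in the same way from $\bar a'$. We call $F$ and $F'$ the two \emph{arms}, and put
\[
\bar F=\frac{F+F'}2,\qquad \Lambda=\max\Big(\frac{dF'}{dF},\frac{dF}{dF'}\Big).
\]

\subsection{Overlap Profiles}

An \emph{overlap profile} is a nondecreasing unbounded function $\tau:[0,\infty)\to(1,\infty)$. Write
\[
b(u)=\log\tau(u),\qquad I(v)=\int_0^v\frac{du}{\tau(u)}.
\]
The function $I$ is concave and 1-Lipschitz, with $I(0)=0$ and $I(v)=o(v)$. Fix a profile and a constant $c_A\in(0,1/2]$. The model $\mathcal M_K$ consists of the likelihoods that satisfy the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} Treatment positivity: $\prod_{k=1}^Kp_{A_k}(a_k\mid\Pa(A_k\mid\bar a))\ge c_A$ holds $F$-almost surely, and the analogous inequality for $\bar a'$ holds $F'$-almost surely.
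\item\label{A2} Overlap: $F$ and $F'$ are equivalent, and $\bar F\{\Lambda>\tau(u)\}\le e^{-u}$ for all $u\ge0$.
\end{enumerate}
In a balanced trial with perfect adherence, \ref{A1} holds with $c_A=1/2$. The observed law of the record is then $\bar F$, and $\Lambda$ is the posterior odds of the more likely arm.

\subsection{Examples}

A bound on $\bar Fe^{\vartheta\Lambda}$ gives a profile that is affine in $u$ with slope $1/\vartheta$. Two Gaussian laws with a common covariance and Mahalanobis distance $\mu$ satisfy \ref{A2} with
\begin{equation}\label{eq:gauss}
b(u)=\mu^2/2+\mu\sqrt{2u}.
\end{equation}
Under this profile every moment of $\Lambda$ is bounded, uniformly in $K$. A bound on $\bar F\Lambda^\alpha$ gives the polynomial profile
\begin{equation}\label{eq:poly}
b(u)=b_0+u/\alpha,\qquad b_0>0.
\end{equation}
In particular, bounded $\chi^2$ divergences between the arms, in both directions, give \eqref{eq:poly} with $\alpha=1$.

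\section{Target Parameters}\label{sec:target}

\subsection{Natural Direct and Indirect Effects}

Let $Q$ be the law of the record when each $Z_k$ is drawn under $\bar a'$ and every other node is drawn under $\bar a$. Its density is
\[
p_{L_0}\prod_{k=1}^K p_{R_k}(r_k\mid\Pa(r_k\mid\bar a))\,
p_{Z_k}(z_k\mid\Pa(z_k\mid\bar a'))\,p_{L_k}(l_k\mid\Pa(l_k\mid\bar a)).
\]
The outcome $Y$ is any measurable function of the record with values in $[0,1]$, such as a survival indicator. The targets are
\[
\Psi(P)=QY,\qquad \mathrm{NIE}(P)=FY-QY,\qquad \mathrm{NDE}(P)=QY-F'Y.
\]
They have a causal interpretation under the assumptions of \citet{zheng}. Our results concern these statistical parameters.

\subsection{Positivity of the Random Intervention}

Group the record into the $2K+1$ blocks
\[
(L_0,R_1),\ Z_1,\ (L_1,R_2),\ Z_2,\ \dots,\ Z_K,\ L_K,
\]
and let $\mathcal F_j$ be generated by the first $j$ blocks. Under $Q$, odd blocks are drawn as under $F$ and even blocks as under $F'$. Since the arms are equivalent, induction on $j$ shows that all three laws are equivalent.

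Let $\xi_j$ and $\zeta_j$ be the densities of $F$ and $F'$ with respect to $Q$ on $\mathcal F_j$, with $\xi_0=\zeta_0=1$. These are positive $Q$-martingales that never move together:
\begin{equation}\label{eq:zigzag}
\xi_j=\xi_{j-1}\quad(j\text{ odd}),\qquad \zeta_j=\zeta_{j-1}\quad(j\text{ even}).
\end{equation}
Apart from treatment probabilities, $1/\xi_j$ and $1/\zeta_j$ are the weights in the efficient influence curve. Write $\xi,\zeta$ for the terminal values, and put
\[
X=-\log\min(\xi,\zeta),\qquad y_V=e^{V-X}.
\]
Condition \ref{A2} restricts only the ratio $\xi/\zeta$. The danger is that both densities become small together. The next inequality limits this, and it does not involve $K$.

\begin{lemma}\label{lem:key}
If the arms are equivalent, then for every $V\ge0$,
\[
Q\big[(1-y_V)_+\big]\le Q\big[(1-y_V)_+\,y_V\,\Lambda\big].
\]
\end{lemma}

A \emph{test} is a measurable function of the record with values in $[0,1]$. Let $\omega_K(x)$ be the supremum of $Qf$ over all $P\in\mathcal M_K$, on any sample spaces, and all tests $f$ of one of two kinds:
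\[
Ff\le x,\qquad\text{or}\qquad F'f\le x\ \text{ and $f$ does not depend on $L_K$}.
\]
Thus $\omega_K(1/n)$ measures the mass that $Q$ can put on a region that $n$ observations from the relevant arm may miss.

\begin{theorem}[Positivity bounds]\label{thm:omega}
For every overlap profile the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $\eta\in(0,1)$ there is $C=C(\tau,\eta)$ such that, for all $K$ and $0<x\le1$,
\[
\omega_K(x)\le C\exp\{-(2-\eta)I(\log(1/x))\}.
\]
\item Let $T(u)=u+\log3+b(u+\log3)$, and let $T^j$ be its $j$th iterate. Then $\omega_K(e^{-T^{2K}(u)})\le e^{-u}$ for all $u\ge0$.
\item Let $s(g)=\sinh g-g$ and $J=2K+1$. For all $V>0$ and $x>0$,
\[
\omega_K(x)\le e^Vx+\frac{3\tau(2V)}{J\,s(V/J)}.
\]
\end{enumerate}
\end{theorem}

The proofs are given in Appendix~\ref{app:omega}. Part (ii) uses the iteration that underlies group privacy \citep{dong}. Parts (i) and (iii) exploit \eqref{eq:zigzag} more fully.

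\section{Likelihood Based Estimation}\label{sec:plugin}

Let $\hat P$ be any estimated likelihood, with associated laws $\hat F,\hat F',\hat Q$. It need not belong to $\mathcal M_K$, and no sample splitting is required. Write $H^2(P,\hat P)=1-\int\sqrt{p\hat p}$ for the squared Hellinger distance between the joint laws of $O$.

\begin{theorem}[Substitution estimators]\label{thm:plugin}
If $P\in\mathcal M_K$ and $\ex H^2(P,\hat P)\le\epsilon$, then
\begin{equation}\label{eq:plugin}
\ex\,\TV(Q,\hat Q)\le12\int_0^1\omega_K\Big(\frac{20\epsilon}{c_Az^2}\Big)\,dz.
\end{equation}
Moreover, $\ex\,\TV(F,\hat F)$ and $\ex\,\TV(F',\hat F')$ are at most $6(10\epsilon/c_A)^{1/2}$.
\end{theorem}

The proof is given in Appendix~\ref{app:plugin}. The bound is in total variation, so it covers all bounded outcomes at once, including whole survival and cumulative incidence curves. It applies to an initial estimator, and to any targeted update whose Hellinger risk is controlled.

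For example, suppose that $P$ lies in a known set of at most $e^d$ likelihoods, with $d\ge1$. By Markov's inequality for the square root of the likelihood ratio, a candidate $P_1$ has sample likelihood at least that of $P$ with probability at most $e^{-nH^2(P,P_1)}$. A union bound shows that the maximum likelihood estimator has $\Pr\{H^2>r\}\le e^{d-nr}$. Hence it satisfies the hypothesis of Theorem~\ref{thm:plugin} with
\begin{equation}\label{eq:mle}
\epsilon=(d+1)/n\le2/N,\qquad N=n/d.
\end{equation}

\section{Minimax Risk and the Number of Visits}\label{sec:minimax}

For $d\ge1$ define
\[
\risk_{n,K}=\sup_{\mathcal W}\ \inf_{\hat\psi}\ \max_{P\in\mathcal W}\ \ex_P|\hat\psi-\Psi(P)|.
\]
The outer supremum is over sample spaces, outcomes $Y$, and working models $\mathcal W\subset\mathcal M_K$ with at most $e^d$ members. The estimator may use $\mathcal W$.

All results of this section hold without change when $\Psi$ is replaced by NDE or NIE. In asymptotic statements $\tau$ and $c_A$ are fixed, $d$ and $K=K_n$ may depend on $n$, and $N=n/d\to\infty$. Every upper bound is attained by the maximum likelihood substitution estimator, which does not use $\tau$. The proofs are given in Appendix~\ref{app:minimax}.

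\subsection{Arbitrarily Many Visits}

\begin{theorem}[Integral test]\label{thm:test}
Let $\tau$ be any overlap profile.
\begin{enumerate}[label=(\roman*)]
\item If $\int_0^\infty du/\tau(u)=\infty$, then
\[
\sup_K\risk_{n,K}=\exp\Big\{-(2+o(1))\int_0^{\log N}\frac{du}{\tau(u)}\Big\}\longrightarrow0.
\]
The same formula holds for $\risk_{n,K_n}$ whenever $K_n/\log N\to\infty$.
\item If $\int_0^\infty du/\tau(u)<\infty$, then $\liminf_n\risk_{n,K_n}>0$ whenever $K_n\ge\log N$.
\end{enumerate}
\end{theorem}

No regularity of $\tau$ is needed beyond monotonicity. The test resembles Carleman's condition in the moment problem. Indeed, suppose that $\|\Lambda\|_{L^k(\bar F)}\le M_k$ for a nondecreasing unbounded sequence $M_k$. Markov's inequality gives the profile $\tau(u)=eM_{\lfloor u\rfloor+1}$, which passes the test exactly when $\sum_k1/M_k=\infty$. Both \eqref{eq:gauss} and \eqref{eq:poly} fail the test.

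\subsection{Polynomial Overlap}

\begin{theorem}\label{thm:poly}
Let the profile be \eqref{eq:poly}, and put $\theta_K=\{\alpha/(1+\alpha)\}^{2K}$. There is $C=C(\alpha,b_0,c_A)$ such that, for all $n$, all $d\ge1$ and all $K$ with $\theta_K<1/2$,
\[
C^{-1}n^{-\theta_K}\le\risk_{n,K}\le C(d/n)^{\theta_K}.
\]
If $\theta_K>1/2$, then $\risk_{n,K}\le C(d/n)^{1/2}$. Finally, when $N\to\infty$, we have $\risk_{n,K_n}\to0$ if and only if $\theta_{K_n}\log N\to\infty$.
\end{theorem}

The constant does not depend on $K$. For fixed $d$, a sufficiently small fixed error therefore requires $\log n$ to be of order $(1+1/\alpha)^{2K}$.

\subsection{The Critical Number of Visits}

\begin{theorem}\label{thm:critical}
Suppose that $b$ is concave, $b(u)=o(u)$, and $b(u)/\log u\to\gamma\in(1,\infty]$. With $1/\infty=0$, put
\[
K_n^*=\frac1{2(1-1/\gamma)}\int_0^{\log N}\frac{du}{b(u)}.
\]
Fix $\eta\in(0,1)$. If $K_n\le(1-\eta)K_n^*$, then $\risk_{n,K_n}\to0$. If $K_n\ge(1+\eta)K_n^*$, then $\liminf_n\risk_{n,K_n}>0$.
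\end{theorem}

Table~\ref{tab} evaluates the three theorems on five families of profiles.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Profile $\tau(u)$ & Critical number of visits & $\sup_K\risk_{n,K}$\\
\hline
$(e+u)^\gamma$, $0<\gamma<1$ & no limit & $\exp\{-\frac{2+o(1)}{1-\gamma}(\log N)^{1-\gamma}\}$\\
$e+u/\vartheta$ & no limit & $(\log N)^{-2\vartheta+o(1)}$\\
$(e+u)^\gamma$, $\gamma>1$ & $\log N/\{2(\gamma-1)\log\log N\}$ & bounded away from zero\\
Gaussian \eqref{eq:gauss} & $\sqrt{\log N}/(\sqrt2\,\mu)$ & bounded away from zero\\
Polynomial \eqref{eq:poly} & $\log\log N/\{2\log(1+1/\alpha)\}$ & bounded away from zero\\
\hline
\end{tabular}
\caption{Limits on the number of visits, to first order. Each row concerns all laws that obey the tail bound. The least favorable laws in the Gaussian row are not themselves Gaussian.}
\label{tab}
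\end{table}

\section{Least Favorable Trials}\label{sec:ladder}

All lower bounds come from one construction. Along a single path of binary records, the covariates become rare under control and the mediators become rare under treatment. These changes alternate, so the likelihood ratio between the arms stays moderate. The law $Q$ uses the larger probability at every step. It therefore keeps its mass on a path that both arms abandon.

\begin{lemma}\label{lem:ladder}
Let $J\ge2$ be even. Let $0<u_{-1}=u_0\le u_1\le\dots\le u_J$ with $u_J\ge u_0+1$, and let $q_1,\dots,q_J\in(0,1)$. Suppose that
\begin{align}
e^{u_{j-1}-u_{j-2}}\Big\{1+\frac{\min(1,u_j-u_{j-2})}{q_j}\Big\}&\le\tau(u_{j-2}),\qquad 1\le j\le J,\label{eq:stop}\\
4e^{u_J-u_{J-1}}&\le\tau(u_{J-1}).\label{eq:end}
\end{align}
Put $m=e^{-u_0}\prod_{j=1}^J(1-q_j)$. Then $\risk_{n,K}\ge m/10$, for each of $\Psi$, NDE and NIE, in either of the following cases:
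\begin{enumerate}[label=(\roman*)]
\item $J\le2K$ and $u_J\ge\log n$;
\item $J\le2K-2$ and $u_{J-1}\ge\log(10N)$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:ladder}. In case (i) the working model has two members, which differ only in the conditional law of the outcome. The treatment and mediator distributions are known exactly. Each conditional density of the record depends on the past only through the arm and one binary summary. Thus these lower bounds survive correct mediator models and the reduction to summary covariates considered by \citet{wang}.

\section{Discussion}

Strong positivity for longitudinal mediation is a much stronger requirement than similarity of the arms. Overlap can be lost a little at a time, in alternation between mediators and covariates, while the likelihood ratio between the arms keeps a Gaussian tail on the log scale. The integral test says exactly which tail bounds rule this out. When the test is passed, substitution of a maximum likelihood fit already attains the logarithm of the minimax risk to first order.

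The results have limits. They are worst-case statements, and the least favorable models depend on $n$. Particular studies may behave much better. Theorem~\ref{thm:test} determines the logarithm of the risk, and we do not derive limit distributions or confidence intervals. Theorem~\ref{thm:poly} determines the risk up to constants only for bounded $d$. For profiles that fail the test and are not covered by Theorems~\ref{thm:poly} and~\ref{thm:critical}, we have not located the critical number of visits. Path-specific effects that combine three or more regimes do not satisfy \eqref{eq:zigzag}, and would need a new inequality.

\appendix

\section{Positivity Bounds}\label{app:omega}

\subsection{Proof of Lemma~\ref{lem:key}}

Put $w=e^V$ and
\[
B(x,z)=(1-wx)(1-wz)-(wx-1)_+(wz-1)_+,\qquad B_j=B(\xi_j,\zeta_j).
\]
The function $B$ is concave in each argument separately. It vanishes when $\min(x,z)\ge1/w$, and equals $(1-wx)(1-wz)$ otherwise. By \eqref{eq:zigzag}, $\xi_j\zeta_j$ is a $Q$-martingale with mean one, so $B_j$ is integrable. Since only one argument moves at each step, conditional Jensen's inequality shows that $B_j$ is a supermartingale.

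We have $B_0=0$ because $w\ge1$. Also $w\min(\xi,\zeta)=y_V$ and $w\max(\xi,\zeta)=y_V\Lambda$. Therefore
\begin{equation}\label{eq:terminal}
B_{2K+1}=(1-y_V)_+(1-y_V\Lambda),
\end{equation}
and the lemma is the inequality $QB_{2K+1}\le0$.\qed

\subsection{Proof of Theorem~\ref{thm:omega}}

Let $\varphi(V)=Q[(1-y_V)_+^2]\in[0,1]$. This function is continuously differentiable, with $\varphi'(V)=-2Q[y_V(1-y_V)_+]$. Since $y_V\Lambda\le e^V(\xi+\zeta)$, condition \ref{A2} gives $Q[y_V\Lambda;\,\Lambda>\tau(u)]\le2e^{V-u}$. Hence, for $u,V\ge0$,
\begin{equation}\label{eq:split}
Q[(1-y_V)_+y_V\Lambda]\le-\tfrac12\tau(u)\varphi'(V)+2e^{V-u}.
\end{equation}
On $\{X\le V\}$ both $\xi$ and $\zeta$ are at least $e^{-V}$. Thus every test with $Ff\le x$ or $F'f\le x$ satisfies
\begin{equation}\label{eq:test}
Qf\le e^Vx+Q(X>V).
\end{equation}

\emph{Part (i).} Put $\delta=\eta/4$ and take $u=(1+\delta)V$ in \eqref{eq:split}. Lemma~\ref{lem:key} and $(1-y)_+^2\le(1-y)_+$ give
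\[
\varphi'(V)\le-\Gamma'(V)\{\varphi(V)-2e^{-\delta V}\},\qquad
\Gamma(V)=\int_0^V\frac{2\,dv}{\tau((1+\delta)v)}.
\]
Since $\Gamma'\le2$, it follows that $(e^\Gamma\varphi)'\le4e^{\Gamma(V)-\delta V}$ almost everywhere. The right side is integrable because $\Gamma(V)=o(V)$. Consequently
\[
\varphi(V)\le Ce^{-\Gamma(V)}\le C\exp\{-2I(V)/(1+\delta)\}.
\]

Let $\ell=\log(1/x)$ and $V=(1-\delta)\ell$. We have $Q(X>V+\log2)\le4\varphi(V)$, and $I(V)\ge(1-\delta)I(\ell)$ by concavity. Applying \eqref{eq:test} at level $V+\log2$ gives
\[
Qf\le2e^{-\delta\ell}+4C\exp\Big\{-\frac{2(1-\delta)}{1+\delta}I(\ell)\Big\}.
\]
This proves (i), since $I(\ell)=o(\ell)$ and $2(1-\delta)/(1+\delta)\ge2-\eta$.

\emph{Part (ii).} For any test, \ref{A2} gives $F'f\le\tau(v)Ff+2e^{-v}$. Taking $v=u+\log3$ shows that
\begin{equation}\label{eq:transfer}
Ff\le e^{-T(u)}\quad\Longrightarrow\quad F'f\le e^{-u}.
\end{equation}
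The same implication holds with the arms exchanged.

Let $F_j=F$ for odd $j$ and $F_j=F'$ for even $j$. We claim that every $\mathcal F_j$-measurable test with $F_jf\le e^{-T^{j-1}(u)}$ has $Qf\le e^{-u}$. For $j=1$ this holds because $Q=F$ on $\mathcal F_1$.

For the induction step, let $f$ be $\mathcal F_{j+1}$-measurable with $F_{j+1}f\le e^{-T^j(u)}$. Its conditional expectation $\bar f$ given $\mathcal F_j$ is the same under $Q$ and $F_{j+1}$. By \eqref{eq:transfer}, $F_j\bar f\le e^{-T^{j-1}(u)}$. Therefore $Qf=Q\bar f\le e^{-u}$. The cases $j=2K+1$ and $j=2K$ cover the two kinds of tests in the definition of $\omega_K$.

\emph{Part (iii).} Let $M_j=\max_{0\le i\le j}\{-\log\min(\xi_i,\zeta_i)\}$, so that $M_0=0$. Fix a level $v\ge0$, and define $B_j$ with $w=e^v$. Let $\sigma$ be the first $j$ with $M_j>v$. If there is no such $j\le J$, then $B_J=0$.

On $\{\sigma=j\}$, the coordinate that has just moved equals $e^{-M_j}$. The other is at least $e^{-M_{j-1}}\ge e^{-v}$. Optional stopping from time $\sigma$ therefore gives
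\[
-QB_J\ge Q\sum_{j=1}^J(1-e^{v-M_j})(e^{v-M_{j-1}}-1)\,\mathbf 1\{M_{j-1}\le v<M_j\}.
\]
Put $g_j=\min(M_j,V)-\min(M_{j-1},V)$. Integrate over $v\in[0,V]$, replace $M_j$ by $\min(M_j,V)$ in the first factor, and use
\[
\int_0^g(1-e^{r-g})(e^r-1)\,dr=\sinh g-g.
\]
The integral of the right side is at least $Q\sum_js(g_j)$. On $\{X>V\}$ the $g_j$ sum to $V$, so $\sum_js(g_j)\ge Js(V/J)$ by convexity.

By \eqref{eq:terminal} and \eqref{eq:split} with $u=2V$, the integral of the left side is at most $\tau(2V)/2+2\le3\tau(2V)$. Hence $Q(X>V)\le3\tau(2V)/\{Js(V/J)\}$, and \eqref{eq:test} completes the proof.\qed

\section{Stability of the G-Computation Formula}\label{app:plugin}

Comparisons of the following kind are classical in the theory of Hellinger processes \citep[Chapter V]{jacod}. We include a proof with constants that do not depend on the number of nodes.

\begin{lemma}\label{lem:hellinger}
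Let $\Pi,\hat\Pi$ be laws of a finite sequence, given by conditional densities $\pi_i,\hat\pi_i$. Let $h_i=H^2(\pi_i,\hat\pi_i)$, a function of the first $i-1$ variables, and let $S=\sum_ih_i$. Then
\[
\Pi\min(S,1)\le10H^2(\Pi,\hat\Pi),\qquad
\TV(\Pi,\hat\Pi)\le6\,\Pi\min(\sqrt S,1).
\]
\end{lemma}

\begin{proof}
Write $H^2=H^2(\Pi,\hat\Pi)$ and $\rho=\prod_i(\hat\pi_i/\pi_i)^{1/2}$. Since $(1-h)e^h\le1$, successive conditioning gives $\Pi(\rho e^S)\le1$. Also $\Pi\rho=1-H^2$ and $\Pi\rho^2\le1$. Thus $\Pi(\rho S)\le H^2$ and $\Pi(1-\rho)^2\le2H^2$. Considering $\rho\ge1/2$ and $\rho<1/2$ separately shows that
\[
\min(S,1)\le2\rho S+4(1-\rho)^2.
\]
This proves the first inequality.

Next, suppose that $S\le r$ on every path. Then the Hellinger affinity is at least $1-r$, by induction on the length and the inequality $(1-h)(1-r+h)\ge1-r$ for $0\le h\le r$. In that case
\begin{equation}\label{eq:pathwise}
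\TV(\Pi,\hat\Pi)\le\sqrt{2r}.
\end{equation}

In general, put $S_i=h_1+\dots+h_i$, which is known before the $i$th variable is drawn. For $k\ge0$, let $\Pi^{(k)}$ use $\pi_i$ when $S_i\le4^{-k}$ and $\hat\pi_i$ otherwise. Then $\TV(\Pi,\Pi^{(0)})\le\Pi(S>1)$. By \eqref{eq:pathwise}, $\TV(\Pi^{(k)},\hat\Pi)\to0$.

Both $\Pi^{(k)}$ and $\Pi^{(k+1)}$ follow $\Pi$ until $S_i$ first exceeds $4^{-k-1}$. From there on, their conditional densities differ only at indices whose $h_i$ sum to at most $4^{-k}$. Applying \eqref{eq:pathwise} conditionally and summing over $k$ gives
\[
\TV(\Pi,\hat\Pi)\le\Pi\Big[\mathbf 1\{S>1\}+\sqrt2\sum_{k\ge0}2^{-k}\mathbf 1\{\sqrt S>2^{-k-1}\}\Big].
\]
The integrand is at most $4\sqrt{2S}$ when $S\le1$, and at most $1+2\sqrt2$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
Hold $\hat P$ fixed. For the pair $(Q,\hat Q)$, write $S=S^L+S^Z$. Here $S^Z$ collects the mediator nodes, evaluated under $\bar a'$, and $S^L$ collects the other nodes, evaluated under $\bar a$. Note that $S^Z$ does not depend on $L_K$.

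On $\{\bar A=\bar a\}$, the sum $S^L$ is at most the corresponding sum for $(P,\hat P)$. By \ref{A1}, the restriction of $P$ to this event is at least $c_AF$, as a measure on records. The first inequality of Lemma~\ref{lem:hellinger} gives
\begin{equation}\label{eq:arms}
F\min(S^L,1)\le10H^2(P,\hat P)/c_A,\qquad
F'\min(S^Z,1)\le10H^2(P,\hat P)/c_A,
\end{equation}
where the second bound follows in the same way from $\bar a'$.

For $z\in(0,1)$ and a fixed record $o$, let $f_L(o)$ be the probability, over the sample, that $S^L(o)>z^2/2$. Define $f_Z$ similarly. By Markov's inequality and \eqref{eq:arms}, both $Ff_L$ and $F'f_Z$ are at most $x=20\epsilon/(c_Az^2)$. Therefore
\[
\ex\,Q(S>z^2)\le Qf_L+Qf_Z\le2\omega_K(x).
\]
Integrating over $z$ and applying the second inequality of Lemma~\ref{lem:hellinger} proves \eqref{eq:plugin}.

The argument for \eqref{eq:arms} also applies to the full sums for $(F,\hat F)$ and $(F',\hat F')$. Lemma~\ref{lem:hellinger} and Jensen's inequality then give the remaining bounds.
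\end{proof}

\section{Construction of the Least Favorable Trials}\label{app:ladder}

We prove Lemma~\ref{lem:ladder}. A fair coin assigns $\bar a$ or $\bar a'$, and the subject follows that regime. Thus \ref{A1} holds.

\subsection{The Base Law}

Let $L_0$ be Bernoulli with mean $e^{-u_0}$. Denote the binary nodes $R_1,Z_1,\dots,R_{J/2},Z_{J/2}$ by $D_1,\dots,D_J$, and put
\[
E_j=\{L_0=D_1=\dots=D_j=1\},\qquad0\le j\le J.
\]
On $E_{j-1}$, let $D_j=1$ have probability $1-q_j$ in the arm from which $Q$ draws this node. Let it have probability $(1-q_j)e^{-(u_j-u_{j-2})}$ in the other arm. All remaining conditional laws of the record are fair coins in both arms. The outcome is $Y=L_K$.

We have $Q(E_J)=m$. On $E_j$, the densities of the two arms with respect to $Q$, up to node $D_j$, are $e^{u_0-u_j}$ and $e^{u_0-u_{j-1}}$. The first belongs to the arm whose density moved at $D_j$. Since $Q(E_j)\le e^{-u_0}$ and $D_J$ is a mediator,
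\begin{equation}\label{eq:mass}
\bar F(E_j)\le e^{-u_{j-1}},\qquad F(E_J)=me^{u_0-u_J}\le e^{-u_J}.
\end{equation}

Outside $E_0$ we have $\Lambda=1$. On $E_{j-1}\setminus E_j$, condition \eqref{eq:stop} gives
\[
\Lambda=e^{u_{j-1}-u_{j-2}}\,\frac{q_j+(1-q_j)(1-e^{-(u_j-u_{j-2})})}{q_j}\le\tau(u_{j-2}).
\]
On $E_J$ we have $\Lambda=e^{u_J-u_{J-1}}$. The modifications below affect only later nodes on $E_J$, and multiply $\Lambda$ by at most four. By \eqref{eq:end}, they leave $\Lambda\le\tau(u_{J-1})$ there.

Given $u\ge0$, let $j\in\{0,\dots,J\}$ be the first index with $u_{j-1}>u$. Then $\{\Lambda>\tau(u)\}\subset E_j$, and this event is empty if there is no such index. Together with \eqref{eq:mass}, this proves \ref{A2} for every modified law.

We use the following form of Le Cam's bound. Suppose that the target is constant under each of two priors, that the two values differ by $\Delta$, and that the two mixture laws of the sample are within $v$ in total variation. Then the minimax absolute error is at least $\Delta(1-v)/2$.

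\subsection{Case (i)}

On $E_J$ in arm $\bar a$, give $Y$ mean $1/4$ under one law and $3/4$ under the other. The two laws of $O$ are at total variation distance $F(E_J)/4\le1/(4n)$. Hence $v\le1/4$.

For $\Psi$ and NDE we have $\Delta=m/2$. For NIE we have $\Delta=\{m-F(E_J)\}/2\ge(1-e^{-1})m/2$. In each case the risk is at least $m/10$.

\subsection{Case (ii)}

If $d<10$, then $u_J\ge\log n$ and case (i) applies. Suppose that $d\ge10$. We use correlated sign perturbations, as in \citet{robins}, and thin them to a random codebook, as in channel resolvability \citep{han}.

Add to the baseline an independent variable $U$, uniform on $\{1,\dots,M\}$, and call the base law $P_\circ$. Write $z=2Z_K-1$ and $y=2Y-1$. The node $Z_K$ is not among the $D_j$, because $J\le2K-2$.

For a sign vector $\beta\in\{-1,1\}^M$ and a sign $\varsigma$, make two changes on $E_J$. In arm $\bar a'$, give $z$ the probability $(1+\beta_Uz/2)/2$. In arm $\bar a$, give $y$ the conditional probability $(1+\varsigma\beta_Uzy/2)/2$. The resulting law $P_{\beta,\varsigma}$ has
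\[
FY=F'Y=\tfrac12,\qquad QY=\tfrac12+\varsigma m/8.
\]
Its density with respect to $P_\circ$ is $1+\beta_U\phi_\varsigma$. Under $P_\circ$, the variable $\phi_\varsigma$ is independent of $U$, with mean zero and variance
\[
\kappa=\bar F(E_J)/4\le d/(40n).
\]
Hence the $P_\circ$-inner product of the densities of $P_{\beta,\varsigma}$ and $P_{\beta',\varsigma}$ is $1+\kappa\langle\beta,\beta'\rangle/M$.

Draw $r=\lfloor e^d/2\rfloor$ independent uniform sign vectors. For each $\varsigma$, form the uniform mixture of the corresponding laws $P_{\beta,\varsigma}^n$. Its $\chi^2$ divergence from $P_\circ^n$ does not depend on $\varsigma$. Separating equal and distinct indices shows that the expected divergence is at most
\[
\frac{e^{n\kappa}}r+\exp\Big(\frac{n^2\kappa^2}{2M}\Big)-1.
\]
For large $M$ this is below $0.01$. Fix a codebook whose divergence is at most $0.01$. Each of the two mixtures is then within $0.05$ of $P_\circ^n$ in total variation.

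The working model has at most $2r\le e^d$ members. For all three targets, Le Cam's bound with $\Delta=m/4$ and $v=0.1$ gives risk at least $m/10$.\qed

\section{Proofs of the Minimax Results}\label{app:minimax}

By Theorem~\ref{thm:plugin} and \eqref{eq:mle}, each of the three targets satisfies
\begin{equation}\label{eq:upper}
\risk_{n,K}\le12\int_0^1\omega_K\Big(\frac{40}{c_ANz^2}\Big)\,dz+6\Big(\frac{20}{c_AN}\Big)^{1/2}.
\end{equation}
Write $\ell=\log N$.

\subsection{Proof of Theorem~\ref{thm:test}}

\emph{Upper bound.} Fix $\eta\in(0,1/2)$ and split the integral in \eqref{eq:upper} at $z=N^{-\eta}$. Theorem~\ref{thm:omega}(i), with the concavity and Lipschitz property of $I$, gives
\[
\sup_K\risk_{n,K}\le CN^{-\eta}+C\exp\{-(2-\eta)(1-2\eta)I(\ell)\}.
\]
In case (i) we have $I(\ell)\to\infty$ and $I(\ell)=o(\ell)$. Since $\eta$ is arbitrary, the upper bound follows.

\emph{Lower bounds.} Fix $g\in(0,1]$ and choose $u_0>0$ with $\tau(u_0)\ge30/g$. Put
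\[
u_j=u_0+jg\quad(j\ge0),\qquad q_j=\frac{2g}{e^{-g}\tau(u_{j-2})-1}.
\]
Conditions \eqref{eq:stop} and \eqref{eq:end} hold. For an absolute constant $C$,
\[
-\log(1-q_j)\le(2+Cg)\,g/\tau(u_{j-2}).
\]
Let $J$ be the smallest positive even integer with $u_{J-1}\ge\log(10N)$. For large $N$, we have $u_J\ge u_0+1$ and $J\le g^{-1}\log(10N)+3$. Monotonicity of $\tau$ gives
\[
\sum_{j=1}^J\frac g{\tau(u_{j-2})}\le2g+I(u_{J-2})\le I(\ell)+6.
\]
By Lemma~\ref{lem:ladder}(ii), whenever $2K\ge J+2$,
\[
\risk_{n,K}\ge\tfrac1{10}e^{-u_0}\exp\{-(2+Cg)(I(\ell)+6)\}.
\]
If the integral diverges, let $N\to\infty$ and then $g\to0$. This proves (i), including the statement for $K_n/\ell\to\infty$. If the integral converges, take $g=1$. The bound is then uniformly positive, and $K_n\ge\ell$ suffices for large $N$. This proves (ii).\qed

\subsection{A Recursion for Short Studies}

The remaining lower bounds use numbers $q_j\in(0,1/2]$ with $q_1=q_2$, and the recursion
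\begin{equation}\label{eq:rec}
u_j=u_{j-1}+b(u_{j-1})-\log(4/q_{j+1}),\qquad j\ge1.
\end{equation}
Suppose that all increments are at least one. Then \eqref{eq:end} holds, and \eqref{eq:stop} holds for $j\ge2$ because $1+1/q_j\le2/q_j$. For $j=1$, it holds because $\tau(u_0)\ge4/q_2=4/q_1$. Moreover, $m\ge\exp(-u_0-2\sum_jq_j)$.

\subsection{Proof of Theorem~\ref{thm:poly}}

Let $\lambda=1+1/\alpha$, so that $\theta_K=\lambda^{-2K}$.

\emph{Upper bounds.} Here $T(u)=\lambda u+C_0$ with $C_0=\lambda\log3+b_0$. Hence $T^j(u)\le\lambda^j(u+\alpha C_0)$. Theorem~\ref{thm:omega}(ii) yields
\[
\omega_K(x)\le\min\{1,e^{\alpha C_0}x^{\theta_K}\}.
\]
Substitution in \eqref{eq:upper} gives $CN^{-\theta_K}/(1-2\theta_K)$ when $\theta_K<1/2$, and $CN^{-1/2}/(2\theta_K-1)$ when $\theta_K>1/2$. We may assume $N\ge1$ here, as the bounds are otherwise trivial. For fixed $\alpha$, the nonzero values of $|1-2\theta_K|$ are bounded away from zero. This proves the two upper bounds.

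The same calculation gives $\risk_{n,K}\le CN^{-\min(\theta_K,1/4)}$ for every $K$. Therefore $\theta_{K_n}\ell\to\infty$ implies consistency.

\emph{Lower bounds.} Use \eqref{eq:rec} with $q_j=j^{-2}$ for $j\ge2$. Then $u_j\ge\lambda u_{j-1}-\log\{4(j+1)^2\}$, so
\[
u_j\ge\lambda^j(u_0-C_1),\qquad C_1=\sum_{i\ge1}\lambda^{-i}\log\{4(i+1)^2\}.
\]
Hence there is $C_2=C_2(\alpha)\ge C_1$ such that all increments are at least one when $u_0\ge C_2$.

Take $J=2K$ and $u_0=C_2+\theta_K\log n$. Then $u_J\ge\log n$, and Lemma~\ref{lem:ladder}(i) gives $\risk_{n,K}\ge C^{-1}n^{-\theta_K}$.

Finally, suppose that $\theta_{K_n}\ell$ is bounded along a subsequence. Then $K_n\to\infty$ along it. Take $J=2K_n-2$ and $u_0=C_2+\lambda^{-(J-1)}\log(10N)$. The numbers $u_0$ are bounded, and $u_{J-1}\ge\log(10N)$. By Lemma~\ref{lem:ladder}(ii), the risk stays away from zero along the subsequence.\qed

\subsection{Proof of Theorem~\ref{thm:critical}}

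Let $G(v)=\int_0^vdu/b(u)$. This function is increasing and Lipschitz, and it tends to infinity. By concavity and positivity of $b$, we have $b(v)/b(u)\le v/u$ for $v\ge u>0$.

\emph{Lower bound.} Choose $\delta>0$ so small that
\[
1-\frac{1+\delta}\gamma>\varrho,\qquad\text{where }\varrho=\frac{1-1/\gamma}{1+\eta/2}.
\]
Use \eqref{eq:rec} with $q_{j+1}=u_{j-1}^{-1-\delta}$. As $u_{j-1}\to\infty$,
\[
\frac{u_j-u_{j-1}}{b(u_{j-1})}\to1-\frac{1+\delta}\gamma,\qquad
1\le\frac{b(u_j)}{b(u_{j-1})}\le\frac{u_j}{u_{j-1}}\to1.
\]
Thus, for a sufficiently large fixed $u_0\ge2$, every increment is at least one and
\[
G(u_j)-G(u_{j-1})\ge\frac{u_j-u_{j-1}}{b(u_j)}\ge\varrho.
\]
It follows that $\sum_jq_j<\infty$. It also follows that $u_{J-1}\ge\log(10N)$ for some even $J\le2(1+\eta/2)K_n^*+O(1)$. If $K_n\ge(1+\eta)K_n^*$, then $J\le2K_n-2$ eventually, and Lemma~\ref{lem:ladder}(ii) applies.

\emph{Upper bound.} By \eqref{eq:upper} and dominated convergence, it suffices to show that $\omega_{K_n}(C/N)\to0$ for each fixed $C>0$.

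First let $\gamma=\infty$. We have
\[
G(T(v))-G(v)\le\frac{\log3+b(v+\log3)}{b(v)}\longrightarrow1.
\]
For every sufficiently large fixed $u$, therefore,
\[
G(T^{2K_n}(u))\le G(u)+2K_n(1+\eta)\le G(u)+(1-\eta^2)G(\ell).
\]
The last expression is eventually below $G(\ell-\log C)$. Theorem~\ref{thm:omega}(ii) gives $\limsup_n\omega_{K_n}(C/N)\le e^{-u}$, and $u$ may be arbitrarily large.

Now let $\gamma<\infty$. Then $G(\ell)\sim\ell/(\gamma\log\ell)$, so
\[
2K_n+1\le\bar J=(1-\eta+o(1))\frac{\ell}{(\gamma-1)\log\ell}.
\]
Take $V=(1-\eta/2)\ell$, so that $e^VC/N\to0$. The quantity $Js(V/J)$ decreases in $J$, and
\[
V/\bar J\ge(1+\eta/2-o(1))(\gamma-1)\log\ell.
\]
Consequently
\[
\bar Js(V/\bar J)\ge\ell^{\gamma+\eta(\gamma-1)/2-o(1)},\qquad
\tau(2V)=\ell^{\gamma+o(1)}.
\]
Theorem~\ref{thm:omega}(iii) shows that $\omega_{K_n}(C/N)\to0$.\qed

\end{document}
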